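# Recovering the Critical Branching Random Walk behind Single-Link Clustering: Thresholds in Dimensions Eight and Nine

Claude

*Autonomous unpublished manuscript*

**Abstract**

Single-link clustering computes the maximum-likelihood family tree of a branching random walk, and this tree can be far from the true one. We prove limits on how much better any method can do. Our setting is a critical Poisson walk with isotropic gaussian steps, conditioned to have $n$ points, in a fixed dimension $d$. First, the branching order of the root and three random points can be estimated consistently if and only if $d\ge 8$. Single-link is consistent in all these dimensions, and for $d\ge9$ its error is optimal up to logarithmic factors. Second, the ancestors of a random point can be estimated with precision and recall bounded away from zero if and only if $d\ge9$.

## 1. Introduction

Kamvar, Klein and Manning (2002) showed that single-link clustering is maximum-likelihood estimation for a mixture of branching random walks. The links it selects form the minimum spanning tree of the data, which estimates the family tree, or *skeleton*, of the walk. They also observed that this estimate can be poor even when the model is correct (their figure 9), and gave this as one reason for the method's weak performance. The observation leaves open whether the fault lies with the estimator or with the data.

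The closest earlier result concerns the continuum limit. Building on Dawson, Iscoe and Perkins (1989), Croydon (2009) proved that a Brownian spatial tree in dimension $d\ge8$ has no double points and is determined by its range. This gives no lower bound for estimation from a finite sample, whose fine structure disappears in the limit. Nor does it control the minimum spanning tree, which could run two parallel strands along one true branch. Dimensions eight and nine also appear in the work of Lyons, Peres and Sun (2020) on recurrence and resistance in the graphs induced by uniform spanning forests. Recovery of a planted spanning tree has been studied with independent edge weights, where the usual measure of success is the fraction of correct edges (Moharrami, Moore & Xu, 2025; see also Chen, Dhara & Lonkar, 2026).

We find the exact dimension thresholds for two large-scale features of the skeleton of a critical Poisson walk (figure 1). Section 2 defines the model. Section 3 proves lower bounds for all estimators. Section 4 shows that single-link attains the first threshold and that posterior sampling attains the second.

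| Dimension | Branching-order error, any estimator | Branching-order error, single-link | Ancestors, best precision × recall |
|---|---|---|---|
| $d\le7$ | $\ge c$ | $\ge c$ | $\le C/\log n$ |
| $d=8$ | $\ge c/\log n$ | $\to0$ | $\le C/\log\log n$ |
| $d=9$ | $\ge cn^{-1/4}$ | $\le n^{-1/4}\log^C n$ | $\ge c$ |
| $d\ge10$ | $\ge cn^{-1/2}$ | $\le n^{-1/2}\log^C n$ | $\ge c$ |

*Figure 1: Summary of theorems 1 through 4.*

## 2. The Branching Random Walk Model

Let $T$ be a uniformly random tree on $\{1,\dots,n\}$, rooted at 1. This is a Poisson(1) Galton–Watson tree conditioned to have $n$ vertices, with its non-root vertices labeled at random. Put $X_1=0$, and let the steps along the edges be independent standard gaussians in $\mathbb R^d$, with density $\varphi$. An estimator sees $X=(X_1,\dots,X_n)$ and may be randomized.

Throughout, $d$ is fixed and $n$ is large. The letters $c,C$ denote positive constants depending only on $d$, and $\asymp$ means equality up to such constants. We write $[u,v]$ for the path from $u$ to $v$ in $T$, and call its number of edges the *span* of the pair.

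With $\varphi_{uv}=\varphi(X_u-X_v)$, the posterior has the product form familiar from Meilă and Jaakkola (2006):

$$P(T\mid X)\propto\prod_{f\in T}\varphi_f. \tag{1}$$

Its mode is the minimum spanning tree $M$.

We consider two targets. The *branching order* $Q(T)$ is $12|34$ if $[1,2]$ and $[3,4]$ are disjoint, and similarly $13|24$ or $14|23$. It takes a fourth value if no pairing gives disjoint paths. The *ancestor set* $A$ is the vertex set of $[1,2]$. An estimate $\hat A$ has *precision* $E|\hat A\cap A|/E|\hat A|$ and *recall* $E|\hat A\cap A|/E|A|$.

Our calculations rest on one counting formula. Mark the vertices $1,\dots,k$, where $k\le4$, and a bounded number of further vertices, which need not be distinct. Their *pattern* is the subtree they span, up to isomorphisms preserving the marks. A given labeled tree with $m$ vertices is contained in $T$ with probability $mn^{1-m}$. So the expected number of choices of the further marks which produce a given $m$-vertex pattern is

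$$w_k(m)=m\,n^{1-k}\prod_{i=k}^{m-1}\left(1-\frac in\right).$$

For all $j\ge0$, this gives

$$w_k(m+j)\le\left(1+\frac jm\right)w_k(m),\qquad w_k(m+j)\le Cn^{3/2-k}e^{-m^2/4n}. \tag{2}$$

Also $w_k(m)\ge cmn^{1-k}$ for $k\le m\le15\sqrt n$. In particular, $E|A|\asymp\sqrt n$.

A pattern has at most $C(i+1)$ vertices within distance $i$ of a given vertex. A new mark at distance $i$ from that vertex is determined by where its path leaves the pattern. This yields an *extension rule*: two new marks, whose distances from two given vertices sum to $t$, can be added in at most $C(t+1)^3$ ways, and they add at most $t$ vertices.

## 3. Lower Bounds for All Estimators

When two branches nearly touch, we can join them and cut the resulting cycle elsewhere, obtaining a rival skeleton. Exchanges along cycles are a known source of lower bounds for planted matchings (Ding et al., 2023). We use them through a reversibility identity, in the spirit of Stein (1986).

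### 3.1. Switches

A *switch* is a tuple $(T,u,v,x,y)$ in which $u,v$ have span at least 2, and $x,y$ are consecutive vertices, in this order, on the path from $u$ to $v$. Adding $uv$ and deleting $xy$ produces a tree $T'$. The *reverse* switch $(T',x,y,u,v)$ has the same span.

Given a family $\mathcal S$ of switches, let $W$ be the sum of $\varphi_{uv}$ over its members whose first entry is the true tree. Let $W^*$ be the same sum for the reversed family $\mathcal S^*$. We call $\mathcal S$ *$L$-regular* if:

1. all spans lie in $[L,10L]$;
2. membership depends only on the pattern of $1,\dots,k,u,v,x,y$;
3. for each tree, the paths $[u,v]$ of its switches in $\mathcal S$ have a common vertex.

The first two properties pass to $\mathcal S^*$, since the patterns of a switch and its reverse determine each other. Put

$$G(L)=\sum_{t=1}^L t^{3-d/2}.$$

For large $L$ this is of order $L^{4-d/2}$ if $d\le7$, of order $\log L$ if $d=8$, and bounded if $d\ge9$.

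**Lemma 1** *For every family, $E[W\mid X]=E[W^*\mid X]$. For an $L$-regular family, $EW^2\le CL\,G(L)\,EW$.*

**Proof:** The first claim follows from (1), because $\varphi_{uv}\prod_{f\in T}\varphi_f=\varphi_{xy}\prod_{f\in T'}\varphi_f$.

For the second, suppose $[u,v]$ and $[u',v']$ have lengths $\ell,\ell'$ and share $s$ edges. Gaussian integration gives

$$E[\varphi_{uv}\mid T]=g(\ell):=(2\pi(\ell+1))^{-d/2},$$

$$E[\varphi_{uv}\varphi_{u'v'}\mid T]=(2\pi)^{-d}\big((\ell+1)(\ell'+1)-s^2\big)^{-d/2}. \tag{3}$$

Let $t=\ell+\ell'-2s$. The determinant $(\ell+1)(\ell'+1)-s^2$ is at least $(\ell+1)(\ell'-s+1)$, and at least the same expression with $\ell,\ell'$ exchanged. For two switches in the family it is therefore at least $L(t+1)/2$. So (3) is at most $Cg(\ell)(t+1)^{-d/2}$.

Expand $W^2$ and fix the pattern of the first switch. It has $m>L$ vertices and contributes $w_k(m)g(\ell)$ to $EW$. The two paths meet, so, after exchanging $u',v'$ if necessary, $t$ is the distance from $u$ to $u'$ plus the distance from $v$ to $v'$. There are thus at most $C(t+1)^3$ extensions for each $t\le20L$. By (2), each has expected count at most $Cw_k(m)$. Finally, each pair $(u',v')$ belongs to at most $10L$ switches. The contribution of this pattern to $EW^2$ is at most

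$$CL\,w_k(m)g(\ell)\sum_{t=0}^{20L}(t+1)^{3-d/2}.$$

Summing over patterns proves the claim. ∎

### 3.2. Branching Order

**Theorem 1** *In the model of section 2, every estimator $\hat Q$ satisfies*

$$P(\hat Q\ne Q(T))\ge\begin{cases}c&d\le7,\\ c/\log n&d=8,\\ cn^{-1/4}&d=9,\\ cn^{-1/2}&d\ge10.\end{cases}$$

**Proof:** Fix an integer $1\le L\le\sqrt n$. Let $z_i$ denote the vertex of $[u,v]$ nearest to $i$ in the tree. Take all switches for which the path visits $u,z_1,z_2,z_3,z_4,v$ in this order, the five segments have lengths in $[L,2L]$, and $xy$ lies between $z_1$ and $z_2$.

Before the switch, $Q=12|34$. Afterwards, the path from $y$ to $x$ visits $z_2,z_3,z_4,z_1$ in order, so $Q=14|23$. In both trees the path contains the median of the vertices $1,2,3$. Hence the family and its reverse are $L$-regular.

To bound $EW$, choose the five lengths and the edge $xy$, in at least $L^6$ ways. Choose the four distances from $i$ to $z_i$ in $[\sqrt n/2,\sqrt n]$, in at least $cn^2$ ways. Each resulting pattern has $w_4(m)\ge cn^{-5/2}$, so

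$$EW\ge cn^{-1/2}L^{6-d/2}.$$

By lemma 1,

$$EW=E[W;\hat Q\ne12|34]+E[W^*;\hat Q=12|34]\le E[W+W^*;\hat Q\ne Q(T)].$$

Cauchy–Schwarz and the second part of the lemma now give

$$P(\hat Q\neq Q(T))\ge\frac{c\,EW}{L\,G(L)}\ge\frac{cL^{5-d/2}}{\sqrt n\,G(L)}.$$

Take $L=\lfloor\sqrt n\rfloor$ for $d\le9$, and $L=1$ for $d\ge10$. ∎

### 3.3. Ancestors

An ancestor can be bypassed by a switch at any scale. In dimension eight each scale has little effect, but the effects have a divergent sum.

**Theorem 2** *In the model of section 2, the product of precision and recall of any estimator $\hat A$ is at most $C/\log n$ if $d\le7$, and at most $C/\log\log n$ if $d=8$.*

**Proof:** Put $p(z)=P(z\in A\mid X)$. By Cauchy–Schwarz,

$$(E|\hat A\cap A|)^2\le E|\hat A|\cdot E\sum_zp(z)^2=E|\hat A|\,\big(2+(n-2)Ep(3)^2\big). \tag{4}$$

Let $H=\{3\in A\}$ and $\beta=P(H)\asymp n^{-1/2}$. We will bound $Ep(3)^2$ by approximating $\mathbf 1_H$ with a variable whose conditional mean given $X$ is zero.

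Let $L_i=4^i$, for all $i\ge1$ with $L_i\le n^{1/4}$. With $z_1,z_2$ defined as before, let $\mathcal S_i$ consist of the switches for which:

- the path visits $u,z_1,3,z_2,v$ in this order;
- the four segments have lengths in $[L_i,2L_i]$;
- $xy$ is one of the $L_i$ edges immediately following 3.

Before the switch, $H$ holds. Afterwards, the distance from 3 to $[1,2]$ lies in $[L_i,2L_i]$. So every $W_i$ vanishes off $H$, while the $W_i^*$ are supported on disjoint events outside $H$. Both $\mathcal S_i$ and $\mathcal S_i^*$ are $L_i$-regular, with common vertex 3.

Summing over the distances from 1 to $z_1$ and from 2 to $z_2$ leads to

$$\Omega(j)=\sum_{r,r'\ge0}w_3(j+r+r')=\sum_{m\ge j}(m-j+1)w_3(m).$$

Here $\Omega(3)=\beta$. By (2), $\beta-Cj/n\le\Omega(j)\le\beta$ for $j\ge3$.

Let $\mu_i\asymp L_i^{4-d/2}$ be the sum of $g(\ell)$ over the choices of the four segment lengths, where $\ell$ is their total. Define $U_i=W_i/(L_i\mu_i)$ and $U_i^*=W_i^*/(L_i\mu_i)$. Since $EW_i=L_i\sum g(\ell)\Omega(\ell+1)$,

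$$(1-Cn^{-1/4})\beta\le EU_i\le\beta.$$

Lemma 1 then gives

$$EU_i^2+E(U_i^*)^2\le C\beta V_i,$$

where $V_i=1$ for $d\le7$ and $V_i=i$ for $d=8$.

Next let $i<j$, and take one switch from each of $\mathcal S_i$ and $\mathcal S_j$. Their four endpoints attach to $[1,2]$ at four distinct vertices. The joint pattern is therefore determined by the eight segment lengths, the two deleted edges, and the distances from 1 and 2 to the outer attachment points. Summing over the last two distances gives a value of $\Omega$, which is at most $\beta$. In (3) we have $s\le\min(\ell,4L_i)$ and $\ell'\ge4L_j$, so $s^2/((\ell+1)(\ell'+1))\le4^{i-j}$. Hence

$$EU_iU_j\le\beta(1+C4^{i-j}).$$

Put $\Lambda=\sum_i1/V_i$ and $\alpha_i=1/(\Lambda V_i)$, so that $\sum\alpha_i=1$. The variable $Y=\sum\alpha_i(U_i-U_i^*)$ satisfies $E[Y\mid X]=0$. Therefore

$$\begin{aligned}Ep(3)^2&\le E(\mathbf 1_H-Y)^2\\&=E\Big[\Big(1-\sum\alpha_iU_i\Big)^2;H\Big]+\sum\alpha_i^2E(U_i^*)^2\\&\le C\beta\Big(n^{-1/4}+\sum\alpha_i^2V_i+\sum_{i<j}\alpha_i\alpha_j4^{i-j}\Big)\le\frac{C\beta}{\Lambda}.\end{aligned}$$

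We have $\Lambda\asymp\log n$ for $d\le7$, and $\Lambda\asymp\log\log n$ for $d=8$. Substituting in (4) finishes the proof. ∎

## 4. Attaining the Thresholds

From now on $d\ge8$. Our plan is to find true edges which the minimum spanning tree cannot bypass. These are analogues of the cut points of a random walk (Lawler, 1991). The first-moment count of pairs across an edge parallels that of Lyons et al. (2020).

### 4.1. Shortcuts

A pair $u,v$ *crosses* the edges of $[u,v]$. It is a *shortcut* if its span is at least 2 and $|X_u-X_v|$ is at most the length of the longest step on $[u,v]$. An edge is *clean* if no shortcut crosses it, and *$K$-clean* if no shortcut of span at most $K$ crosses it.

Every edge of $M$ outside $T$ is a shortcut, since otherwise it would be the strictly longest edge on a cycle. So a clean edge belongs to $M$, and splits the vertices in the same way in $M$ as in $T$.

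Define

$$\psi(u,v)=\min\Big\{1,\ \varphi_{uv}\sum_{f\in[u,v]}1/\varphi_f\Big\},$$

which equals 1 for a shortcut. For a pair of span $\ell\ge2$,

$$E[\psi(u,v)\mid T]\le\theta(\ell):=C\left(\frac{\log\ell}{\ell}\right)^{d/2}. \tag{5}$$

To see this, note that all $\ell$ steps have squared length at most $(4d+4)\log\ell$, except with probability $C\ell^{-d}$. In that case $\psi\le\ell^{-d}$ unless $|X_u-X_v|^2\le(6d+6)\log\ell$. The density of $X_u-X_v$ is at most $\ell^{-d/2}$, and (5) follows.

Now let $d\ge9$ and $K\geq2$. Fix an $m$-vertex pattern of $1,\dots,k$ and an edge $e$ of it. The extension rule, (2) and (5) give

$$E\Big[\sum_{\substack{u,v\text{ crossing }e\\ \text{span}>K}}\psi(u,v);\ \text{the pattern occurs}\Big]\le Cn^{3/2-k}e^{-m^2/4n}\,\varepsilon(K), \tag{6}$$

where $\varepsilon(K)=\sum_{\ell>K}\ell^3\theta(\ell)\le CK^{4-d/2}(\log K)^{d/2}$.

### 4.2. Clean Edges on an Infinite Spine

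The *spine model* consists of the path $\mathbb Z$, with an independent Poisson(1) Galton–Watson tree rooted at each vertex, and gaussian steps on all edges. The components left after removing the spine, each with its attaching edge, are the *bushes*. They form a Poisson process. *Depth* means distance from the spine. Each spine vertex has on average one descendant at each depth, and its tree reaches depth $t$ with probability at most $C/t$ (Kolmogorov's estimate).

We use a standard comparison with $T$ (Pitman, 2006, chapter 6). Given that $1,\dots,k$ span a particular $m$-vertex subtree, the trees hanging from its vertices are independent Poisson(1) trees conditioned to have total size $n$. Without conditioning, their total size is $r$ with probability

$$\pi_m(r)=\frac mr\,\frac{e^{-r}r^{r-m}}{(r-m)!}\asymp mr^{-3/2}\prod_{i=0}^{m-1}\left(1-\frac ir\right). \tag{7}$$

Thus any $j<m$ specified hanging trees have density

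$$\pi_{m-j}(n-s)/\pi_m(n) \tag{8}$$

with respect to independent trees, where $s$ is their total size. By (7), we always have $\pi_m(r)\le Cm^{-2}$. For large $r$, $\pi_m(r)$ is of order $1/r$ when $m/\sqrt r$ stays in a compact subset of $(0,\infty)$.

**Lemma 2** *Fix $d\ge8$ and $\delta>0$. The probability that $T$ has a shortcut of span at least $\delta\sqrt n$ tends to zero. In the spine model, the probability of a shortcut of span at least $\delta j$ among $j$ given consecutive spine vertices and their bushes tends to zero as $j\to\infty$.*

**Proof:** We use two published results.

- The depth and position along the contour walk of $T$, divided by $n^{1/2}$ and $n^{1/4}$, converge jointly in law in the uniform norm on $[0,1]$. Up to constant factors, the limit is a normalized Brownian excursion $\zeta$ and the head $\xi$ of its Brownian snake (Janson & Marckert, 2005; see Croydon, 2009, section 10, for $\mathbb R^d$).
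- For $d\ge8$, almost surely $\xi(s)\ne\xi(t)$ whenever $\zeta(s)+\zeta(t)-2\min_{[s,t]}\zeta>0$ (Croydon, 2009, section 3, normalized by scaling).

With probability tending to one, all steps are shorter than $\log n$. Take a coupling in which the convergence is almost sure. A sequence of pairs with span at least $\delta\sqrt n$ and Euclidean distance at most $\log n$ would have a limit point contradicting the second result. This proves the first claim.

For the second, take $n=aj^2$ with a fixed integer $a\ge4$. With probability at least $c$, the path $[1,2]$ has between $\sqrt n$ and $2\sqrt n$ vertices. For its first $j$ vertices, the density (8) is then at least $c$ on $\{s\le n/2\}$. By the first claim, the spine-model probability of a long shortcut together with $s\le n/2$ tends to zero. By (7), $P(s>n/2)\le Ca^{-1/2}$. Now let $a\to\infty$. ∎

Let $q(K)$ be the probability that the spine edge $e=\{0,1\}$ is $K$-clean.

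**Lemma 3** *If $d\ge9$, then $\inf_Kq(K)>0$. If $d=8$, then $q(K)\ge K^{-o(1)}$.*

**Proof:** We reveal the spine, then the bushes to the left of $e$, then those to its right.

*The spine.* Condition each of the $2a+1$ spine steps nearest $e$, read from left to right, to lie within $1/10$ of one fixed unit vector. Consider two spine vertices whose path crosses $e$ and uses $r$ unconditioned steps.

- If $r=0$, they are not a shortcut.
- If $1\le r\le\sqrt a$, the conditioned steps contribute a displacement of at least $0.9a$. With probability tending to one as $a\to\infty$, all the unconditioned steps involved are shorter than $a^{1/4}$. Then none of these pairs is a shortcut.
- For each $r>\sqrt a$ there are at most $Cr^2$ pairs. Each is a shortcut with probability at most $C\theta(r)$, by the argument for (5).

Since $\sum r^2\theta(r)<\infty$, a large $a$ shows that, with positive probability, no shortcut across $e$ has both ends on the spine.

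*The left bushes.* Given the spine, the number of left bushes having a shortcut to the right half of the spine is Poisson. Its mean is almost surely finite, since its expectation is at most $\sum\ell^2\theta(\ell)$. Hence the event $F$, that no shortcut across $e$ has its right end on the spine, has positive probability.

*The right bushes.* Let $B(K)$ count the right bushes containing an end of a shortcut across $e$ of span at most $K$. It is Poisson given everything revealed so far. Jensen's inequality gives

$$q(K)\ge P(F)\exp\big(-EB(K)/P(F)\big).$$

For $d\ge9$ we have $EB(K)\le\sum\ell^3\theta(\ell)<\infty$, as required.

For $d=8$, let $B_L$ be the same count restricted to spans in $(L/2,L]$. We will show that $EB_L\to0$. Summing over powers of two then gives $EB(K)=o(\log K)$, which suffices.

We first need a moment bound. Let $D$ be the largest displacement from the root in the first $2b$ generations of a Poisson(1) walk. Then

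$$ED^8\le Cb^3. \tag{9}$$

To prove this, join a vertex in generation $t\geq1$ to the root through its ancestors in generations

$$t_i=\max\{0,\,2^i(\lfloor t/2^i\rfloor-1)\}.$$

Here $t_0=t-1$ and $t_i-t_{i+1}\in\{0,2^i,2^{i+1}\}$. If $t_i>0$, this ancestor lies in a generation divisible by $2^i$ and has a descendant $2^i$ generations below it. The expected number of such vertices up to generation $2b$ is at most $Cb4^{-i}$. Each associated displacement has eighth moment at most $C16^i$. Bounding each maximum of eighth powers by their sum,

$$\|D\|_8\le(Cb)^{1/8}+\sum_{2^i\le b}(Cb4^i)^{1/8}\le Cb^{3/8}.$$

Now fix $\eta>0$ and put $b=\lceil\sqrt L\rceil$. Divide the relevant shortcuts $u,v$, with $v$ on the right, into three classes.

(a) *The depth of $v$ exceeds $\eta L$.* The number of bushes at $1,\dots,L$ reaching this depth is Poisson with mean at most $C/\eta$. By lemma 2, the probability that any relevant shortcut exists tends to zero. By Cauchy–Schwarz, this class contributes $o(1)$ to $EB_L$.

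(b) *One end has depth less than $2b$, or a step on $[u,v]$ is longer than $\sqrt b$.* The expected number of these shortcuts is at most $CL^3b\,\theta(L)+CL^5e^{-b/4}=o(1)$.

(c) *All others.* Choose the ancestor $x$ of $u$ whose depth is a positive multiple of $b$ and whose distance from $u$ lies in $[b,2b)$. Choose $y$ likewise for $v$. The subtrees below $x$ and $y$ both survive $b$ generations, and

$$|X_x-X_y|\le D_x+D_y+\sqrt b,$$

where $D_x,D_y$ are their copies of $D$.

The expected number of pairs $x,y$ with admissible depths and spine positions is at most $\eta L^4/b^2$. The two subtrees are independent of each other and of $X_x-X_y$. For large $L$ the span of $x,y$ is at least $L/4$, so $X_x-X_y$ has density at most $CL^{-4}$. By (9), this class contributes at most

$$\frac{C\eta}{b^2}E\big[(D_x+D_y+\sqrt b)^8;\text{ both survive}\big]\le\frac{C\eta}{b^2}\left(\frac{b^3}{b}+\frac{b^4}{b^2}\right)\le C\eta.$$

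Since $\eta$ is arbitrary, $EB_L\to0$. ∎

For $d=8$, lemma 3 allows clean edges to be rare. We next show that long stretches still contain them. Let $\rho(K)$ be the probability that a given window of $K$ consecutive spine edges contains a $K$-clean edge.

Whether the edge $\{i,i+1\}$ is $K$-clean depends only on the $2K$ spine vertices $i-K+1,\dots,i+K$, the steps between them, and their bushes. The event for a window therefore depends only on a block of $3K$ spine vertices.

**Lemma 4** *If $d=8$, there are $c_0>0$ and integers $K_0\geq1$, $R\ge2$ such that $\rho(K_0R^i)\ge c_0$ for all $i\ge0$.*

**Proof:** By lemma 3, $K^{1/4}q(K)\to\infty$. So infinitely many $K$ satisfy

$$q(j)\le(K/j)^{1/4}q(K)\quad\text{for all }1\le j\le K.$$

For these $K$, taking $j=1$ gives $q(K)\ge K^{-1/4}$.

Let $Z$ count the $K$-clean edges in the window. Two edges $j\ge2$ positions apart are $\lfloor j/2\rfloor$-clean independently. Therefore

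$$EZ^2\le3K+2K\sum_{j=2}^Kq(\lfloor j/2\rfloor)^2\le CK^2q(K)^2=C(EZ)^2.$$

Hence $\rho(K)\ge c_0$ for infinitely many $K$, with some $0<c_0\le1/2$.

A window of $RK$ edges contains $\lfloor R/3\rfloor$ windows of $K$ edges with disjoint blocks. A $K$-clean edge in it is $RK$-clean unless its block of $3RK$ vertices has a shortcut of span greater than $K$. By lemma 2, for fixed $R$ and $K\to\infty$,

$$1-\rho(RK)\le(1-\rho(K))^{\lfloor R/3\rfloor}+o(1).$$

Choose $R$ with $(1-c_0)^{\lfloor R/3\rfloor}\le1/4$. Then choose $K_0$ with $\rho(K_0)\ge c_0$, so large that the error term is at most $1/4$ for all $K\ge K_0$. Induction completes the proof. ∎

### 4.3. Single-Link Clustering

**Theorem 3** *In the model of section 2, $P(Q(M)\ne Q(T))\to0$ for every $d\ge8$. This probability is at most $n^{-1/4}\log^Cn$ for $d=9$, and at most $n^{-1/2}\log^Cn$ for $d\ge10$.*

**Proof:** The *central path* joins the two disjoint paths in the definition of $Q(T)$. Let $h$ be its length, with $h=0$ if there is no such pair. If any central edge is clean, then $Q(M)=Q(T)$.

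For each $h$, at most $Cm^3$ patterns of $1,2,3,4$ have $m$ vertices. Moreover,

$$\sum_m m^3n^{-5/2}e^{-m^2/4n}\le Cn^{-1/2}. \tag{10}$$

By (2), each value of $h$ therefore has probability at most $Cn^{-1/2}$. The same bounds give $P(h>\sqrt n\log n)\le C/n$ and $Em\le C\sqrt n$.

*The case $d\ge9$.* By lemma 3, we can choose $J=O(\log n)$ with $(1-q(K))^J\le n^{-10}$ for all $K$. Given a pattern with $h\ge4J$, put $K=\lfloor h/(2J)\rfloor$. Choose $J$ disjoint blocks of $2K$ consecutive central vertices, and call their middle edges *candidates*.

With unconditioned hanging trees, the candidates are $K$-clean independently, so all fail with probability at most $n^{-10}$. There are at most $Cn^5$ patterns, and $w_4(m)/\pi_m(n)\le Cn^{-3/2}$ by (7). In $T$, the total probability that all candidates fail is thus at most $Cn^{-6}$.

If some candidate is $K$-clean, an error requires a shortcut of span greater than $K$ across it. By (6) and (10),

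$$P(Q(M)\ne Q(T))\le\frac{CJ}{\sqrt n}\Big(1+\sum_{4J\le h\le\sqrt n\log n}\varepsilon\big(\lfloor h/(2J)\rfloor\big)\Big).$$

The sum is at most $n^{1/4}\log^Cn$ for $d=9$, and at most $\log^Cn$ for $d\ge10$.

*The case $d=8$.* Fix a small $\eta>0$. Except with probability $C\eta$, we have $h\ge\eta\sqrt n$ and $m\le\sqrt n/\eta$. Consider the first $j=\lfloor\eta\sqrt n/2\rfloor$ central vertices. Since $j\le m/2$, the density (8) of their hanging trees is bounded by a constant $C_\eta$.

Fix $\delta>0$, and choose $K=K_0R^i$ with $\delta\sqrt n/R<K\le\delta\sqrt n$. By lemma 4, the probability that this stretch has no $K$-clean edge is at most

$$C_\eta(1-c_0)^{\lfloor j/(3K)\rfloor}.$$

By lemma 2, with probability tending to one there is no shortcut of span greater than $K$, and then every $K$-clean edge is clean. Let $n\to\infty$, then $\delta\to0$, then $\eta\to0$. ∎

### 4.4. Posterior Sampling

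To estimate ancestors, draw a tree $T'$ from (1), independently of $T$ given $X$. Let $\hat A$ be the vertex set of its path from 1 to 2.

**Theorem 4** *In the model of section 2 with $d\ge9$, this estimator has precision and recall at least $c$.*

**Proof:** We have $E|\hat A|=E|A|$ and $E|\hat A\cap A|=E\sum_zp(z)^2$. It suffices to show that the latter is at least $c\sqrt n$.

Give each pair $u,v$ the conductance $\varphi_{uv}$. Kirchhoff's formula states that $P(uv\in T'\mid X)$ is $\varphi_{uv}$ times the effective resistance between $u$ and $v$. By Rayleigh's principle, this resistance is at most that of the path $[u,v]$ (for both, see Lyons & Peres, 2016). Hence

$$P(uv\in T'\mid T,X)\le\psi(u,v).$$

Sum (6), with $k=2$, over all patterns and their edges. The expected number of edges of $[1,2]$ crossed by an edge of $T'$ of span greater than $K$ is at most $C\varepsilon(K)\sqrt n$. Fix a constant $K$ which makes this at most half the expected length of $[1,2]$.

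Every edge of $[1,2]$ is crossed by some edge of the estimated path, and an edge of span at most $K$ crosses at most $K$ of them. Let $N$ be the set of vertices within distance $K$ of $A$ in $T$. It follows that

$$E\sum_{z\in N}p(z)=E|\hat A\cap N|\ge c\sqrt n/K.$$

By (2), $E|N|\le CK\sqrt n$. Cauchy–Schwarz gives $E\sum_zp(z)^2\ge c\sqrt n/K^3$. ∎

### 4.5. Practical Consequences

For this model in dimensions up to seven, no replacement for maximum likelihood makes the estimated skeleton reliable. Even an estimator which knows the root, the step variance and the offspring law gets the branching order wrong with probability bounded away from zero. The lower bounds also apply to each component of a mixture of independent such walks, since revealing the cluster labels can only help.

From dimension nine on, a more elaborate method can improve the branching-order error of single-link by at most logarithmic factors. In dimension eight, single-link finds the branching order, although no method can reliably name the individual points along a line of descent.

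## 5. Conclusion

For critical Poisson branching random walks with isotropic gaussian steps, branching order becomes recoverable in dimension eight, and a constant fraction of the ancestors becomes recoverable in dimension nine. Single-link estimates the branching order consistently exactly when some estimator does. We have not proved a convergence rate for single-link in dimension eight, and we do not claim that the rates in theorem 2 are sharp. Other offspring laws remain open, since our lower bounds use the product form (1).
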